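# On the Role of Depth and Size for In-Context Learning with Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

How many layers does a Transformer need to learn in context? For linear regression with condition number $\kappa$, a lower bound of order $\log\kappa$ is known for attention-only models with linear or ReLU attention. We prove depth lower bounds for the full architecture: softmax attention with any mask, normalization, smooth MLPs, and width and weights as large as $d^B$ in dimension $d$. Our hypothesis is that the network is *unsaturated*, meaning that its logits and activations are $d^{o(1)}$ with overwhelming probability. As $d\to\infty$, we show that $L$ layers cannot outperform $K=(10B+1)^{7L+3}$ steps of a first-order method. Specifically, (a) on linear regression with diverse covariances, the loss is at least that of $K$ gradient steps tuned to the spectrum of each prompt, and (b) on single-index tasks with nonlinear links or non-Gaussian priors, it is at least that of $K$ steps of Bayes approximate message passing (AMP). The first bound gives the optimal depth $\Theta(1+\log(\kappa\log\frac1\epsilon)/\log B)$ for loss $\epsilon$, which a Looped Transformer attains. The second, with a converse, shows that the best loss available to such networks at constant depth is exactly that of AMP.

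## 1 Introduction

A trained Transformer can solve a new regression problem from the examples in its prompt (Garg et al., 2022). A common explanation is that its layers run an iterative algorithm, such as gradient descent (von Oswald et al., 2023) or Newton's iteration (Fu et al., 2024). These constructions show what a given depth can achieve. They do not exclude a much shallower network that works differently.

Gatmiry et al. (2024) related the necessary depth to *task diversity*. If the covariance of the prompt may have eigenvalues anywhere in $[1,\kappa]$, they show that linear or ReLU attention needs $\Omega(\log\kappa)$ layers. Their proof rescales one instance and bounds the degree of the output in the scale. A single softmax, normalization or smooth MLP removes this degree bound. A wide network can also collect the whole prompt in one token, which defeats communication arguments. This leaves the following question.

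*Can a full Transformer of polynomial size avoid the iterations of classical learning algorithms, or can it only run them in parallel?*

For unsaturated networks in high dimension, we show that it gains no more than an exponential speedup. Our contributions are as follows.

- We identify a quantity that depth controls at every polynomial size: the length of the paths through the data matrix along which the output has non-negligible mixed derivatives (Lemma 1).
- For task-diverse linear regression, we bound the loss of $L$ layers from below by that of $K$ optimally tuned gradient steps, for arbitrary spectra (Theorem 1).
- We match this bound with a Looped Transformer (Theorem 2). This determines the tradeoff between depth, size, diversity and accuracy up to a constant factor in depth (Corollary 1).
- For single-index tasks, we bound the loss from below by that of $K$ steps of Bayes AMP (Theorem 3). Conversely, polynomial size suffices to match any fixed number of steps (Theorem 4).

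### 1.1 Related work

**Depth in In-Context Learning.** The closest result is the lower bound of Gatmiry et al. (2024). Bordelon et al. (2025) study depth in a solvable linear attention model, and Raj and Reddy (2026) study it in generalized linear attention under a communication budget. Our Theorem 2 uses a higher-order Newton–Schulz iteration, following the constructions of von Oswald et al. (2023) and Fu et al. (2024).

**Lower Bounds for Deep Networks.** Sanford et al. (2024) prove depth lower bounds for Transformers under a conjecture on parallel computation. Chen et al. (2024) prove unconditional ones for narrow causal models. Ren et al. (2026) approximate constant-depth smooth networks with controlled spectral norms by polynomials, which rules out targets of high degree. Degree alone cannot give our results, since the Bayes predictor for well-conditioned linear regression is close to a polynomial of bounded degree. Lemma 1 is an analytic relative of lower bounds for iterated matrix multiplication (Nisan and Wigderson, 1997; Limaye et al., 2021). Like Rossman (2018), we combine a sensitivity bound at every node with a complexity measure for paths.

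**Optimality of Message Passing.** Bayes AMP (Bayati and Montanari, 2011; Rangan, 2011) is optimal among first-order methods with the same number of steps (Celentano et al., 2020). Attention multiplies data-dependent matrices together, so Transformers lie outside that class. In spiked matrix models, AMP is also optimal among low-degree polynomials (Montanari and Wein, 2022; Li, 2026; Fu et al., 2026). Those results compare with the fixed point of AMP, whereas a depth bound needs a comparison with a specific iterate. Our proof uses the self-avoiding cavity iteration of Chen and Tang (2021) and Stein's method, which Gufler et al. (2023) also applied to AMP.

## 2 Preliminaries

All limits are taken as $d\to\infty$ with the other parameters fixed. An event has *overwhelming probability* if it fails with probability $d^{-\omega(1)}$. We write $U\prec V$ if, for every fixed $\eta>0$, $|U|\le d^\eta V$ with overwhelming probability, uniformly in any indices. This relation is preserved by maxima over polynomially many terms.

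### 2.1 In-context Regression

A prompt consists of inputs $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, labels $y\in\mathbb R^n$ and a query $x_0$, where $n=\lceil\delta d\rceil$. For a hidden vector $w$, a link $g$ and independent noise $\xi_i\sim N(0,1)$, set
$$z_i=\langle x_i,w\rangle/\sqrt d,\qquad y_i=g(z_i)+\sigma\xi_i,\qquad \Sigma=XX^\top/d .$$
The loss of a predictor $f(X,y,x_0)$ is $\mathcal L(f)=\mathbb E\,(f-g(z_0))^2$.

### 2.2 Task Distributions

**Definition 1.** In an *$(\alpha,\beta)$-diverse task*, with $0<\alpha<\beta$, we have $g(z)=z$, $\sigma=0$ and $\delta\ge1$. The vectors $w,x_0\sim N(0,I)$ and the matrix $X$ are independent, and:

1. the law of $X$ is invariant under $X\mapsto UXV^\top$ for orthogonal $U,V$;
2. $\alpha I\preceq\Sigma\preceq\beta I$ with overwhelming probability;
3. $X=X^\circ+\tau G$ for some fixed $\tau>0$, where $G$ is a standard Gaussian matrix independent of $X^\circ$.

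The smoothing $\tau$ may be arbitrarily small, and the spectrum may vary between prompts. One example, with $\delta>1$, is $x_i\sim N(0,C)$, where $C$ has a uniformly random eigenbasis and eigenvalues in a compact subset of $(0,\infty)$.

**Definition 2.** In a *single-index task*, $\sigma,\delta>0$, and the $x_i\sim N(0,I)$ and the coordinates $w_a\sim\pi$ are independent. The prior $\pi$ has second moment one and is a compactly supported law convolved with a Gaussian of positive variance. The link $g$ is either linear, or smooth and bounded with each derivative bounded.

### 2.3 Transformer Model

Token $i\in\{0,\dots,n\}$ has a state $Z_i\in\mathbb R^m$. It starts as a linear embedding of $(x_i,y_i)$ plus a position vector, with $y_0=0$. Let $N(Z)=Z/\sqrt{1+|Z|^2/m}$. A layer performs the two updates
$$Z_i\leftarrow Z_i+\sum_{\text{heads}}\sum_{j\in M_i}\operatorname{softmax}_j\big(N(Z_i)^\top QN(Z_j)+b_{ij}\big)\,PN(Z_j),$$
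$$Z_i\leftarrow Z_i+W_2\,\phi\big(W_1N(Z_i)+b_1\big)+b_2 .$$
Each head has its own $P,Q,b_{ij}$ and nonempty masks $M_i$. The activation $\phi$ is a fixed smooth non-polynomial function whose derivatives grow at most polynomially, such as GELU, SiLU or tanh. After $L\ge1$ layers, the output $f$ is a linear function of $N(Z_0)$. A *Looped Transformer* uses the same parameters in every layer.

A Transformer has *size* $d^B$, for an integer $B\ge1$, if its width, MLP width, number of heads and parameter magnitudes are all at most $d^B$. We always consider a sequence of networks indexed by $d$.

**Definition 3.** A Transformer is *unsaturated* on a task if its output, its attention logits, its MLP pre-activations, and the root mean square $|Z_i|/\sqrt m$ at each normalization are all $\prec1$.

For example, it suffices that each moment of these quantities be polylogarithmic in $d$. The weights may still be polynomially large, and the network may exploit cancellations between them.

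**Remark.** With polynomially large pre-activations, an MLP can simulate threshold gates. Removing the hypothesis therefore runs into the open problem of proving lower bounds for constant-depth threshold circuits (Vardi and Shamir, 2020). We exclude ReLU for the same reason, since its homogeneity makes a bound on pre-activations vacuous.

## 3 On the Depth Needed for Task Diversity

Throughout the paper,
$$K=K(L,B)=(10B+1)^{7L+3}.$$

### 3.1 Lower bound for Transformers of polynomial size

We first define a space $\mathcal E$ of admissible perturbations $(\dot X,\dot y,\dot x_0)$ of a prompt. For a single-index task, all perturbations are admissible. For a diverse task, $\dot y$ and the rows of $\dot X$ must lie in the row space of $X$.

**Lemma 1 (Effect of depth on path derivatives).** *Let $f$ be an unsaturated $L$-layer Transformer of size $d^B$ on a task of either kind. Fix $k>K$, and let $n_0,\dots,n_k\ge1$ satisfy $n_1,\dots,n_{k-1}=\Omega(d)$. For each $j\le k$, let $(e^j_{ab})_{a\le n_{j-1},\,b\le n_j}$ be vectors in $\mathcal E$, possibly random, obtained from an orthonormal family by a linear map of norm $\prec1$. Then*
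$$\frac1{\sqrt{n_0\cdots n_k}}\sum_{a_0,\dots,a_k}\Big|\nabla^kf\big[e^1_{a_0a_1},\dots,e^k_{a_{k-1}a_k}\big]\Big|\prec d^{-1/(2K)} .$$

For comparison, the left side equals one for an entry of a product of $k$ Gaussian matrices, scaled to unit variance and differentiated in the coordinate directions. The lemma thus says that the network contains no long matrix products.

The proof, in Appendix A, combines two bounds at each neuron. Unsaturation gives a derivative bound that does not depend on the weights. Separately, splitting a path between two neurons gains a factor $d^{-1/2}$. Polynomial weights can offset only $O(B)$ such splits at each level of the computation.

Now let
$$R_k(\Sigma)=\min\big\{\tfrac1d\operatorname{tr}Q(\Sigma)^2:\ Q\text{ a polynomial},\ \deg Q\le k,\ Q(0)=1\big\}.$$
This is the loss of the best $k$-step linear gradient method, with momentum allowed and with coefficients chosen knowing the spectrum of $\Sigma$.

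**Theorem 1 (Lower bound for diverse tasks).** *On any $(\alpha,\beta)$-diverse task, every unsaturated $L$-layer Transformer $f$ of size $d^B$ satisfies*
$$\mathcal L(f)\ge\mathbb E\,R_K(\Sigma)-o(1).$$

The proof is in Appendix B. Averaging over rotations turns the network into a spectral filter. The path derivatives of Lemma 1 become divided differences of this filter, so the filter must be close to a polynomial.

### 3.2 Matching upper bound for Looped Transformers

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $0<\alpha<\beta$ and every integer $r\ge2$, there is one layer of size $d^{Cr^3}$ which, looped $L\ge2$ times, is unsaturated on every $(\alpha,\beta)$-diverse task and has loss at most $(1-\alpha/\beta)^{2r^{L-2}}+o(1)$.*

Let $L^*(\kappa,\epsilon,B)$ be the least depth at which, on every $(1,\kappa)$-diverse task, some unsaturated Transformer of size $d^B$ has $\limsup\mathcal L\le\epsilon$.

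**Corollary 1 (Depth versus size).** *For $\kappa\ge4$, $\epsilon\le1/4$ and $B$ larger than an absolute constant,*
$$L^*(\kappa,\epsilon,B)=\Theta\Big(1+\frac{\log(\kappa\log(1/\epsilon))}{\log B}\Big).$$
*The implied constants are absolute. The upper bound is attained by one Looped Transformer for all such tasks.*

Reducing the depth by a large constant factor therefore requires raising the *exponent* of the size to a power. Weight sharing costs only a constant factor in depth. Both statements are proved in Appendix D.

## 4 On the Power of Transformers for Nonlinear Tasks

For single-index tasks the benchmark is Bayes AMP, whose loss is given by a scalar recursion called state evolution. Let $s(z,y)=g'(z)(y-g(z))/\sigma^2$ and $v_0=\operatorname{Var}(\pi)$. At step $k$, take independent $\omega\sim N(0,1-v_k)$, $w\sim\pi$ and standard Gaussians $\zeta,\zeta',\xi$. Define
$$z=\omega+\sqrt{v_k}\,\zeta,\qquad y=g(z)+\sigma\xi,\qquad \hat s_k(\omega,y)=\mathbb E[s(z,y)\mid\omega,y],\qquad q_k=\delta\,\mathbb E\hat s_k^2,$$
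$$h=q_kw+\sqrt{q_k}\,\zeta',\qquad \hat w_{k+1}(h)=\mathbb E[w\mid h],\qquad v_{k+1}=\mathbb E(w-\hat w_{k+1}(h))^2 .$$
With $\hat g_k(\omega)=\mathbb E[g(z)\mid\omega]$, the loss of $k$ steps is
$$\mathcal R_k=\mathbb E\,(g(z)-\hat g_k(\omega))^2 .$$

**Theorem 3 (Lower bound for single-index tasks).** *On any single-index task, every unsaturated $L$-layer Transformer $f$ of size $d^B$ satisfies $\liminf\mathcal L(f)\ge\mathcal R_K$.*

**Theorem 4 (Converse).** *For every single-index task, $k\ge0$ and $\epsilon>0$, some unsaturated two-layer Transformer of polynomial size has $\limsup\mathcal L\le\mathcal R_k+\epsilon$. Hence the infimum of the limiting loss over all unsaturated Transformers of constant depth and polynomial size is $\inf_k\mathcal R_k$.*

The proofs are in Appendices C and D. We note three consequences.

- Such Transformers can approach the Bayes loss if and only if AMP does. Barbier et al. (2019) describe when the two differ.
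- For Gaussian linear regression, $\mathcal R_k=v_k$ and $1/v_{k+1}=1+\delta/(\sigma^2+v_k)$. With $n=2d$, the limiting loss is at least $2^{-K-1}$, however small the noise.
- If $g$ is even and $\pi$ is centered, then $q_k=0$ for all $k$. No constant depth then improves on the constant predictor, at any ratio $n/d$. In contrast, for links such as $\cos$, a spectral method recovers part of $w$ once $n/d$ is large (Mondelli and Montanari, 2019).

## 5 Conclusion

On the tasks studied here, an unsaturated Transformer of polynomial size is no more accurate than a first-order method run for $e^{O(L)}$ steps. For linear regression this exponential rate is correct, and looping attains it.

Our results concern representation, with $L$, $B$ and the task parameters fixed as $d$ grows. It remains open to let $\kappa$ grow polynomially in $d$, to find the sharp constant in Corollary 1, and to decide whether training reaches these limits.

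## A Path Derivatives

### A.1 Transformers as circuits

A *gate* is a smooth function $\psi$, of any number of variables, such that for every $j\ge0$
$$\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}\psi(u)|\le C_j(1+|u|_\infty)^{C_j}.$$
The constants are uniform over $d$ and over all gates in use.

A *circuit* has a bounded number of levels and polynomially many nodes and sums. The nodes of level $0$ are the entries of the prompt and the constant $1$. A *sum* of level $\ell$ is a linear combination of nodes of lower levels, whose coefficients have $\ell_1$ norm at most $d^W$ for a constant $W$. A *node* of level $\ell$ is a gate applied to sums of level $\ell$. The circuit is *unsaturated* if every sum is $\prec1$.

By induction on the level, each derivative of fixed order of a sum is bounded by a polynomial in $d$ and the largest entry of the prompt. We call this the *crude bound*.

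An unsaturated Transformer is an unsaturated circuit, as follows.

- A normalization takes two levels. The first squares the sums $Z_{ia}/\sqrt m$. The second applies a gate equal to $u(1+t)^{-1/2}$ for $t\ge0$. It produces the numbers $N(Z_i)_a/\sqrt m\in[-1,1]$.
- Attention takes two more levels. The first forms all pairwise products of these numbers, so that the logits are sums. The second applies $(t,u)\mapsto\operatorname{softmax}_j(t)\,u$. This is a gate because derivatives of softmax are joint cumulants of the indicators of one categorical variable, and their absolute values sum to a constant.
- The MLP takes one level after its normalization.

Token states are linear combinations of earlier nodes. With the final normalization and the output, there are $7L+3$ levels. The largest $\ell_1$ norm is that of an attention output, which is $O(nd^{3.5B})$. So we may take $W=5B$.

### A.2 Derivative bounds

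In each task we single out a standard Gaussian vector $\gamma$. For a single-index task, $\gamma=(X,x_0,\xi)$ and $w$ is held fixed. For a diverse task, $\gamma=(G,w,x_0)$ and $X^\circ$ is held fixed. We write $\nabla_\gamma$ for derivatives in $\gamma$, and $\nabla_{\mathcal E}$ for derivatives in the prompt restricted to $\mathcal E$.

**Lemma 2.** *For every sum $u$ of an unsaturated circuit and every fixed $j\ge1$, we have $\|\nabla_\gamma^ju\|_F\prec1$ and $\|\nabla_{\mathcal E}^ju\|_F\prec1$.*

**Proof.** *Step 1: derivatives along a circle.* As in Kane (2011), let $\gamma(\theta)=\gamma\cos\theta+\gamma'\sin\theta$, where $\gamma'$ is an independent copy of $\gamma$. Let $\|\cdot\|$ be the supremum over $\theta\in[0,1]$. Each entry of the prompt and each of its $\theta$-derivatives has norm $\prec d$. The prompt has the same law for every $\theta$. A union bound over a polynomially fine grid, together with the crude bound, gives $\|u\|\prec1$.

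We show by induction on the level that $\|u^{(j)}\|\prec1$ for all $j$. By the induction hypothesis and the chain rule, all derivatives of nodes of lower levels have norm $\prec d$. Hence $\|u^{(p)}\|\prec d^{W+1}$ for every fixed $p$. The Landau–Kolmogorov inequality states that
$$\|u^{(j)}\|\le C_p\big(t^{-j}\|u\|+t^{p-j}\|u^{(p)}\|\big)\qquad(j<p,\ 0<t\le1).$$
Taking $t=d^{-(W+1)/p}$ gives $\|u^{(j)}\|\prec d^{j(W+1)/p}$. Since $p$ is arbitrary, $\|u^{(j)}\|\prec1$.

*Step 2: Frobenius norms.* Condition on everything except $\gamma'$. Then $u^{(j)}(0)$ is a polynomial of degree at most $j$ in $\gamma'$, with top homogeneous part $\nabla_\gamma^ju[\gamma',\dots,\gamma']$. By the Hermite expansion, its $L^2$ norm is at least $\|\nabla^j_\gamma u\|_F$.

A Gaussian polynomial $Y$ of degree $j$ satisfies $\mathbb EY^4\le9^j(\mathbb EY^2)^2$ by hypercontractivity. By Paley–Zygmund, $|Y|\ge\|Y\|_2/2$ with probability at least $9^{-j}/2$. Therefore
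$$\Pr\big(\|\nabla_\gamma^ju\|_F>2d^\eta\big)\le2\cdot9^j\Pr\big(|u^{(j)}(0)|>d^\eta\big)=d^{-\omega(1)}.$$

*Step 3: change of coordinates.* We express each small perturbation in $\mathcal E$ as a smooth change $\dot\gamma$ of $\gamma$. It suffices to show, for each $j\ge1$, that
$$\sup_{|e|=1}\|\nabla_{\mathcal E}^j\langle e,\dot\gamma\rangle\|_F\prec1 .\tag{1}$$
Indeed, each term in the chain rule for $\nabla_{\mathcal E}^ju$ is then the image of some $\nabla_\gamma^ru$ under a tensor product of linear maps of norm $\prec1$.

For a single-index task, the only nonlinear component is the new noise
$$\xi_i+\dot\xi_i=\big(y_i+\dot y_i-g(z_i+\langle\dot x_i,w\rangle/\sqrt d)\big)/\sigma .$$
Different $i$ involve disjoint variables. So the norm in (1) is at most $C_j(1+|w|/\sqrt d)^j\prec1$.

For a diverse task, put $\dot G=\dot X/\tau$, $A=X/\sqrt d$ and $R=\Sigma^{-1}A$. Since $A^\top R$ projects onto the row space of $X$, the perturbed labels are produced by $w+\dot w$, where
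$$\dot w=\sum_{l\ge0}\big(R\dot X^\top/\sqrt d\big)^lR\,b,\qquad b=\dot y-\dot X^\top w/\sqrt d .$$
View the $l$th term of $\langle e,\dot w\rangle$ as a multilinear form in $l$ copies of $\dot X$ and one of $b$. Up to a reordering of indices, its coefficient tensor is $R^\top e\otimes(R/\sqrt d)^{\otimes l}$. With overwhelming probability this has norm at most $\alpha^{-(l+1)/2}$. The map $(\dot X,\dot y)\mapsto b$ has norm $\prec1$, so (1) holds. ∎

### A.3 Proof of Lemma 1

Consider the ways of writing a tensor $T$ of order $k$ on $\mathcal E$ as a finite sum $\sum_t\bigotimes_{J\in\mathcal P_t}T_{t,J}$. Here $\mathcal P_t$ is a partition of $\{1,\dots,k\}$ and $T_{t,J}$ acts on the arguments in $J$. Define
$$\nu(T)=\inf\sum_t\prod_{J\in\mathcal P_t}\frac{\|T_{t,J}\|_F}{\sqrt d}.$$
This is a seminorm, invariant under permutations of the arguments. It satisfies $\nu(T\otimes T')\le\nu(T)\nu(T')$ and $\nu(T)\le d^{-1/2}\|T\|_F$.

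*Growth with the level.* Let $K_\ell=(2W+1)^\ell$. We claim that every sum or node $u$ of level at most $\ell$ satisfies
$$\nu(\nabla^k_{\mathcal E}u)\prec d^{-k/(2K_\ell)}\qquad\text{for all fixed }k\ge1.\tag{2}$$
This is immediate at level $0$. For a sum of level $\ell$, the induction hypothesis and Lemma 2 give, respectively,
$$\nu(\nabla^k_{\mathcal E}u)\prec d^{\,W-k/(2K_{\ell-1})},\qquad\nu(\nabla^k_{\mathcal E}u)\prec d^{-1/2}.$$
Their geometric mean with weights $\frac1{2W+1}$ and $\frac{2W}{2W+1}$ is (2). For a node, the chain rule gives
$$\nabla^k\psi(u)=\sum_{\{J_1,\dots,J_r\}}\ \sum_{i_1,\dots,i_r}\partial_{i_1}\cdots\partial_{i_r}\psi(u)\bigotimes_{t=1}^r\nabla^{|J_t|}u_{i_t},$$
where the first sum is over partitions of $\{1,\dots,k\}$. The coefficients have $\ell_1$ norm $\prec1$, so (2) follows from submultiplicativity.

For the output $f$ and $k>K$, we obtain $\sqrt d\,\nu(\nabla_{\mathcal E}^kf)\prec d^{-1/(2K)}$.

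*From $\nu$ to paths.* Evaluate a product $\bigotimes_JT_J$ with $r$ factors on the vectors in the lemma. Factor $J$ becomes an array indexed by the variables $a_{j-1},a_j$ for $j\in J$. Its $\ell_2$ norm is at most $\Lambda^{|J|}\|T_J\|_F$, where $\Lambda\prec1$ bounds the norms of the linear maps.

Call $a_j$ *cut* if arguments $j$ and $j+1$ lie in different factors. At least $r-1$ of $a_1,\dots,a_{k-1}$ are cut. A cut variable occurs in exactly two arrays, and every other variable occurs in exactly one.

Sum out the variables one at a time by Cauchy–Schwarz, replacing each affected array by its $\ell_2$ norm in that variable. A cut variable costs nothing, and any other $a_j$ costs $\sqrt{n_j}$. The normalized path sum of the product is therefore at most
$$C\Lambda^kd^{-(r-1)/2}\prod_J\|T_J\|_F .$$
Summing over a decomposition bounds the normalized path sum of any $T$ by $C\Lambda^k\sqrt d\,\nu(T)$. ∎

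## B Proof of Theorem 1

*Reduction to a spectral filter.* For $A\in\mathbb R^{d\times n}$ and independent Haar orthogonal matrices $U,V$, define
$$M_0(A)=\sqrt d\;\mathbb E_{w,x_0}\nabla_{x_0}\nabla_y^\top f(\sqrt dA,A^\top w,x_0),\qquad M(A)=\mathbb E_{U,V}\,U^\top M_0(UAV^\top)V .$$
Given $X=\sqrt dA$, Gaussian integration by parts gives $\mathbb E[f\,x_0w^\top]=M_0(A)A^\top/\sqrt d$. The variables $x_{0a}w_b$ are orthonormal. By Bessel's inequality, the conditional loss is at least $\frac1d\|I-M_0(A)A^\top\|_F^2$.

By invariance, we may write $X=\sqrt d\,UDV^\top$, where $D=[\operatorname{diag}(\sqrt{\lambda_a}),0]$ is independent of $U,V$. The $\lambda_a$ are almost surely positive and distinct, because $X$ has a density.

The map $M$ satisfies $M(UAV^\top)=UM(A)V^\top$. Taking $U,V$ to be sign matrices shows that $M(D)=[\operatorname{diag}(\sqrt{\lambda_a}\,p_a),0]$ for some numbers $p_a$. By Jensen's inequality, the loss given $D$ is at least
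$$\frac1d\sum_a(1-\lambda_ap_a)^2 .\tag{3}$$

*Path derivatives are divided differences.* For distinct $a_0,\dots,a_K\le d$, let $D(t)=D+\sum_{j=1}^Kt_je_{a_j}e_{a_{j-1}}^\top$. We claim that
$$\partial_{t_1}\cdots\partial_{t_K}M(D(t))_{a_0a_K}\big|_{t=0}=\sqrt{\lambda_{a_0}\cdots\lambda_{a_K}}\;p[\lambda_{a_0},\dots,\lambda_{a_K}],\tag{4}$$
where $p[\cdots]$ is the divided difference of the data $(\lambda_a,p_a)$.

For small $t$, equivariance gives $M(D(t))=P_t(D(t)D(t)^\top)D(t)$. Here $P_t$ is an interpolating polynomial of degree less than $d$, whose coefficients depend smoothly on the singular values of $D(t)$. Negating rows and columns $a_j,\dots,a_K$ changes only the sign of $t_j$. So these coefficients are even in each $t_j$, and we may replace $P_t$ by $P_0$ in (4).

It remains to treat a monomial $(D(t)D(t)^\top)^lD(t)$. A walk from $a_0$ to $a_K$ that uses each $t_j$ once must use it to move from $a_{j-1}$ to $a_j$. Such moves occur only in the factors $D(t)^\top$. The coefficient of $t_1\cdots t_K$ is thus
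$$\sqrt{\lambda_{a_0}\cdots\lambda_{a_K}}\sum_{l_0+\dots+l_K=l-K}\lambda_{a_0}^{l_0}\cdots\lambda_{a_K}^{l_K}.$$
The sum is the divided difference of $\lambda^l$, as in Opitz's formula. This proves (4).

*Applying Lemma 1.* Let $H_j=Ue_{a_j}e_{a_{j-1}}^\top V^\top$. The left side of (4) is $d^{(K+1)/2}$ times the expectation, given $D$, of $\nabla^{K+2}f$ in the directions
$$(0,0,Ue_{a_0}),\qquad(H_j,\,H_j^\top w/\sqrt d,\,0)\ \ (1\le j\le K),\qquad(0,Ve_{a_K},0).$$
These lie in $\mathcal E$ and satisfy the hypothesis of Lemma 1, with index ranges $1,d,\dots,d,1$.

Restrict to the event that all $\lambda_a\in[\alpha,\beta]$. There the crude bound gives moments polynomial in $d$, so the exceptional event in Lemma 1 contributes $o(1)$ to the expectation. Hence the average of $|p[\lambda_{a_0},\dots,\lambda_{a_K}]|$ over distinct indices tends to zero in probability.

Choose $a_1,\dots,a_K$ to minimize the average over $a_0$. Let $P$ be the polynomial of degree less than $K$ that interpolates at these points. Newton's formula gives, for every other $a$,
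$$|p_a-P(\lambda_a)|\le\beta^K\,|p[\lambda_a,\lambda_{a_1},\dots,\lambda_{a_K}]| .$$
Put $Q(\lambda)=1-\lambda P(\lambda)$. With probability $1-o(1)$, we have $|1-\lambda_ap_a-Q(\lambda_a)|=o(1)$ for all but $o(d)$ indices.

*Removing the exceptional indices.* Extend $R_K$ to measures of mass at most one on $[\alpha,\beta]$ by $R_K(\mu)=\min_Q\int Q^2d\mu\in[0,1]$. As an infimum of weakly continuous functions it is upper semicontinuous, and hence continuous where it vanishes. Where it is positive, $\mu$ has more than $K$ support points. The quadratic minimization is then nondegenerate, and its value is continuous in the moments. By compactness, $R_K$ is uniformly continuous.

Discarding $o(d)$ eigenvalues therefore changes $R_K$ by $o(1)$. So (3) is at least $R_K(\Sigma)-o(1)$ with probability $1-o(1)$. Taking expectations proves the theorem. ∎

## C Proof of Theorem 3

We construct a predictor with loss $\mathcal R_K$ and show that its residual is asymptotically orthogonal to $f$.

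Write $U\approx V$ if $\|U-V\|_2=O(d^{-c})$ for some $c>0$, uniformly in the indices. Every random variable below has each moment bounded by a power of $d$. So a bound $\prec1$ gives moments $d^{o(1)}$, and $\approx$ is preserved under multiplication by variables that are $\prec1$.

Let $s_i=s(z_i,y_i)$ and $s_i'=\partial_zs(z_i,y_i)$ for $i\ge1$, and let $s_0=0$. In the coordinates $(w,X,x_0,y)$, write $\partial_{ia}=\partial/\partial x_{ia}$ and $\partial_a=\partial/\partial w_a$. Their adjoints under the joint density are
$$\partial_{ia}^*U=\Big(x_{ia}-\frac{w_as_i}{\sqrt d}\Big)U-\partial_{ia}U,\qquad\partial_a^*U=-\Big(\frac{\pi'}\pi(w_a)+\sum_i\frac{x_{ia}s_i}{\sqrt d}\Big)U-\partial_aU .\tag{5}$$

### C.1 Scalar posteriors

At step $k$, with $v=v_k>0$ and $q=q_k$, we use three densities $\varrho$, each with a residual $r$ of mean zero. They also define the posterior means of Section 4 for all values of their arguments.

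| Vertex | Density $\varrho$, up to normalization | Residual $r$ |
|---|---|---|
| coordinate | $\pi(w)\,e^{hw-qw^2/2}$ | $w-\hat w_{k+1}(h)$ |
| example | $e^{-(z-\omega)^2/2v-(y-g(z))^2/2\sigma^2}$ | $s(z,y)-\hat s_k(\omega,y)$ |
| query | $e^{-(z-\omega)^2/2v}$ | $g(z)-\hat g_k(\omega)$ |

The three posterior means are gates. This is clear for $\hat g_k$. The derivatives of $\hat w_{k+1}$ are cumulants of the first density. That density is the law of a bounded variable plus an independent Gaussian with fixed variance and mean linear in $h$.

If $g$ is linear, so is $\hat s_k$. If $g$ is bounded, substitute $z=\omega+t$. Each derivative of $\hat s_k$ is then a finite sum of joint cumulants of derivatives of $(yg-g^2/2)/\sigma^2$, and these derivatives are $O(1+|y|)$.

In each case let $t$ denote the variable $w$ or $z$, and define
$$\Phi(t)=\frac1{\varrho(t)}\int_t^\infty r\varrho=-\frac1{\varrho(t)}\int_{-\infty}^tr\varrho,\qquad\text{so that}\qquad-\partial_t\Phi-(\log\varrho)'\,\Phi=r .\tag{6}$$
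The function $\log\varrho$ is a strictly concave quadratic of fixed curvature, plus a function whose increment from $t$ to $t'$ is $O(1+|y|+|t'-t|)$. Use the integral in (6) that points away from the vertex of the quadratic. On its range,
$$\varrho(t')/\varrho(t)\le e^{C(1+|y|)-c(t'-t)^2}.$$
The derivative of $\log(\varrho(t')/\varrho(t))$ in $h$ or $\omega$ is a constant multiple of $t'-t$. Hence $\Phi$ and its first derivatives in $t$, $h$ and $\omega$ are bounded by $e^{C|y|}$ times a polynomial in the arguments. The terms in $y$ occur only for examples, and $e^{C|y_i|}\prec1$.

### C.2 Cavity messages

Regard the samples $i\in\{0,\dots,n\}$ and the coordinates $a\le d$ as the vertices of a complete bipartite graph. Let $S$ be a vertex set of bounded size, and write $Su=S\cup\{u\}$. Sums over samples exclude $i=0$. Starting from $\hat w^0_{a|S}=\mathbb Ew_a$, define
$$\omega^k_{i|S}=\frac1{\sqrt d}\sum_{a\notin S}x_{ia}\hat w^k_{a|Si},\qquad\hat s^k_{i|S}=\hat s_k(\omega^k_{i|S},y_i),$$
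$$h^k_{a|S}=\frac1{\sqrt d}\sum_{i\notin S}x_{ia}\hat s^k_{i|Sa},\qquad\hat w^{k+1}_{a|S}=\hat w_{k+1}(h^k_{a|S}).$$
These are functions of the prompt. A message with subscript $S$ involves no $x_{ia}$ with $i\in S$ or $a\in S$, and no $y_i$ with $i\in S$.

Suppose $V\in\mathbb R^d$ is independent of $x_i$, and $V'\in\mathbb R^n$ is a function of $y$ and the $x_{jb}$ with $b\ne a$. Then
$$\Big\|\sum_bx_{ib}V_b\Big\|_p\le C_p\big\||V|\big\|_{2p},\qquad\Big\|\sum_jx_{ja}V'_j\Big\|_p\le C_p\big\||V'|\big\|_{2p}.\tag{7}$$
The first bound is a Gaussian moment bound. For the second, let $Y=\sum_jx_{ja}V'_j/|V'|$, with $Y=0$ if $V'=0$. By (5), for integer $p$,
$$\mathbb EY^{2p}\le(2p-1)\mathbb EY^{2p-2}+\mathbb E\big[|Y|^{2p-1}|w_a|\,|s|/\sqrt d\big].$$
Since $|s|\le C|\xi|$, Hölder's inequality gives $\|Y\|_{2p}\le C_p$, and (7) follows.

By induction, all messages have bounded moments. They therefore form an unsaturated circuit, and Lemma 2 shows that their gradients have norm $\prec1$ in both coordinate systems.

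**Lemma 3 (State evolution).** *For fixed $k$ and any fixed gate $\psi$,*
$$\frac1n\sum_{i\notin S}\psi(z_i,\omega^k_{i|S},y_i)\approx\mathbb E\psi(z,\omega,y),\qquad\frac1d\sum_{a\notin S}\psi(w_a,h^k_{a|S})\approx\mathbb E\psi(w,h),$$
*where the right sides refer to step $k$ in Section 4. Also $\mathbb E\psi(z_0,\omega^k_{0|\emptyset})\to\mathbb E\psi(z,\omega)$.*

**Proof.** Suppress the subscript $S$. We use induction on $k$, with the hypothesis
$$\frac1d\sum_a(\hat w^k_a)^2\approx\frac1d\sum_aw_a\hat w^k_a\approx1-v_k .\tag{8}$$
For $k=0$ this is the law of large numbers.

*Samples.* Let $\mathbb E_i$ integrate over $(x_i,\xi_i)$, and let $\psi_i$ be the $i$th summand. Under $\mathbb E_i$, the pair $(z_i,\omega_i)$ is Gaussian. By (8), its covariance is $\approx$ that of $(z,\omega)$. Gaussian interpolation gives $\mathbb E_i\psi_i\approx\mathbb E\psi(z,\omega,y)$. The same argument proves the statement about the query.

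Put $F=\frac1n\sum_i(\psi_i-\mathbb E\psi(z,\omega,y))$. Then
$$\mathbb EF^2=\frac1n\sum_i\mathbb E[(F-\mathbb E_iF)\psi_i]+O(d^{-c}).$$
The Gaussian Poincaré inequality gives $\sum_i\|F-\mathbb E_iF\|_2^2\le\mathbb E|\nabla_\gamma F|^2\le d^{o(1)}$. By Cauchy–Schwarz, $F\approx0$. This is the first statement. Since $\mathbb E[s^2+\partial_zs\mid z]=0$, it implies
$$\frac1d\sum_i(\hat s^k_i)^2\approx\frac1d\sum_is_i\hat s^k_i\approx q_k,\qquad\frac1d\sum_i(s_i^2+s_i')\approx0 .\tag{9}$$

*Coordinates.* Let $q=q_k$ and $\bar\psi(w)=\mathbb E_\zeta\psi(w,qw+\sqrt q\zeta)$. The gate
$$\chi(w,h)=\int_0^1\mathbb E_\zeta\,\partial_h\psi\big(w,\,qw+t(h-qw)+\sqrt{q(1-t^2)}\,\zeta\big)\,dt$$
solves Stein's equation $(h-qw)\chi-q\,\partial_h\chi=\psi-\bar\psi$, also when $q=0$. By (5) and (9),
$$\psi(w_a,h_a)-\bar\psi(w_a)\approx\frac1{\sqrt d}\sum_{i\notin S}\partial^*_{ia}\big(\chi(w_a,h_a)\,\hat s^k_{i|Sa}\big).$$
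Let $F$ now be the average of the left side over $a$. Multiply by $F$, average over $a$, and integrate by parts. This gives
$$\mathbb EF^2\le d^{o(1)}\Big(\frac1d\sum_{a,i}\mathbb E(\partial_{ia}F)^2\Big)^{1/2}+O(d^{-c})\le d^{-1/2+o(1)}+O(d^{-c}).$$
The law of large numbers for $\bar\psi(w_a)$ gives the second statement. That statement implies (8) for $k+1$. ∎

### C.3 Expansion along paths

Let $P=(u_0,\dots,u_j)$ be a self-avoiding path that starts at the query $u_0=0$, with $j\le K+1$. Put $S=\{u_0,\dots,u_{j-1}\}$ and
$$r_P=\begin{cases}g(z_0)-\hat g_K(\omega^K_{0|\emptyset})&j=0,\\ w_a-\hat w^{K-l}_{a|S}&j=2l+1,\ u_j=a,\\ s_i-\hat s^{K-l}_{i|S}&j=2l\ge2,\ u_j=i.\end{cases}$$
For $j\le K$, let $\Phi$ be the solution (6) for this residual, evaluated at the same arguments. Let $v,q$ be the parameters of its density. Set $c_P=\Phi$ for odd $j$ and $c_P=\Phi/v$ for even $j$. Then $c_P$ and the norm of its gradient in $(w,X,x_0)$ are $\prec1$.

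**Lemma 4.** *For $j\le K$, summing over the self-avoiding extensions $Pu$ of $P$,*
$$r_P\approx\mathbf 1_{\{j\text{ odd}\}}\,\partial^*_{u_j}c_P+\frac1{\sqrt d}\sum_u\partial^*_{u_ju}(c_P\,r_{Pu}),$$
*where $\partial_{ai}$ means $\partial_{ia}$.*

**Proof.** Suppose $u_j=i$ is a sample. Write $r_a=r_{Pa}=w_a-\hat w_a$, which does not involve $x_i$. By (5), the right side equals
$$\frac\Phi v\Big(\sum_a\frac{x_{ia}r_a}{\sqrt d}-s_i\sum_a\frac{w_ar_a}d\Big)-\frac{\partial_z\Phi}v\sum_a\frac{w_ar_a}d-\frac{\partial_\omega\Phi}v\sum_a\frac{\hat w_ar_a}d .$$
The first sum is $\approx z_i-\omega_i$. By (8), $\frac1d\sum w_ar_a\approx v$ and $\frac1d\sum\hat w_ar_a\approx0$. The expression is therefore $\approx((z_i-\omega_i)/v-s_i)\Phi-\partial_z\Phi$, which equals $r_P$ by (6).

Suppose $u_j=a$ is a coordinate. Write $r_i=r_{Pi}=s_i-\hat s_i$, where $\hat s_i$ does not involve $x_{ia}$. The term containing the sum over $u$ equals
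$$\Phi\Big(\sum_i\frac{x_{ia}s_i}{\sqrt d}-h_a-w_a\sum_i\frac{s_ir_i+s_i'}d\Big)-\partial_h\Phi\sum_i\frac{\hat s_ir_i}d .$$
By (9), the last two sums are $\approx-q$ and $\approx0$. Adding $\partial_a^*\Phi$ cancels the first sum, up to the boundedly many terms with $i\in S$. What remains is $\approx-(\pi'/\pi+h_a-qw_a)\Phi-\partial_w\Phi$, which equals $r_P$ by (6). ∎

**Proof of Theorem 3.** Let $\partial_P$ be the product of the derivatives along the edges of $P$. Let $C_P$ be the product of $c_{P'}$ over the proper prefixes $P'$ of $P$. Summing over paths of length $j$, define
$$I_j=d^{-j/2}\sum_P\mathbb E[\partial_Pf\cdot C_P\,r_P].$$
By Lemma 2, together with $f\prec1$ when $j=0$, any variables $U_P$ satisfy
$$\Big|d^{-j/2}\sum_P\mathbb E[\partial_Pf\cdot U_P]\Big|\le d^{o(1)}\Big(d^{-j}\sum_P\mathbb EU_P^2\Big)^{1/2}.\tag{10}$$
For $j\le K$, substitute Lemma 4 into $I_j$. By (10), this changes $I_j$ by $o(1)$. Now integrate by parts. The terms in which $\partial_{u_ju}$ falls on $\partial_Pf$ add up to $I_{j+1}$. The derivative in $w_{u_j}$ annihilates $\partial_Pf$, because $f$ depends only on the prompt. The remaining terms have the form (10), with
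$$U_P=c_P\Big(\mathbf 1_{\{j\text{ odd}\}}\,\partial_{u_j}C_P+\frac1{\sqrt d}\sum_ur_{Pu}\,\partial_{u_ju}C_P\Big).$$
For $j=0$ they vanish. For $j\ge1$, the function $C_P$ is the same for every choice of the last vertex $u_j$. Cauchy–Schwarz then gives $\sum_{u_j}U_P^2\prec|\nabla C_P|^2\prec1$. So the right side of (10) is at most $d^{-1/2+o(1)}$.

It follows that $I_0=I_{K+1}+o(1)$. Since $C_Pr_P\prec1$, Lemma 1 applied to the coordinate directions gives $I_{K+1}\to0$.

Write $\hat g=\hat g_K(\omega^K_{0|\emptyset})$ and $r=g(z_0)-\hat g$. We have shown that $\mathbb E[fr]=I_0\to0$. Lemma 3 gives $\mathbb E[\hat gr]\to0$ and $\mathbb Er^2\to\mathcal R_K$. Therefore
$$\mathcal L(f)=\mathbb Er^2-2\,\mathbb E[(f-\hat g)r]+\mathbb E(f-\hat g)^2\ge\mathcal R_K-o(1).\qquad∎$$

## D Remaining Proofs

**Lemma 5 (Simulation).** *Fix $r,M\ge1$, and let $m\le d^3$ and $\Lambda\in\{0,1\}^{m\times m}$. Let $\Pi:\mathbb R^m\to\mathbb R^m$ be a polynomial map of degree at most $r$ whose coefficients have $\ell_1$ norm at most $d^M$. There are $\rho=d^{-O(rM)}$ and a layer of size $d^{O(r^2M)}$ which, whenever all $|u_i|_\infty\le d^M$, maps the states $\rho u_i$ to*
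$$\rho\Big(\Pi\big(u_i+\Lambda\textstyle\sum_{j\ge1}u_j\big)+O(d^{-M})\Big).$$
*On these states its logits, pre-activations and root mean squares are $O(1)$.*

**Proof.** Use one head with mask $\{1,\dots,n\}$, zero logits and $P=n\Lambda$. Since $N(\rho u)=\rho u\,(1+O(\rho^2|u|^2))$, this head adds the required sum, up to the normalization error.

By polarization, $\Pi-\mathrm{id}$ is a constant plus a linear combination of $d^{O(r)}$ powers $t^j$, where $j\le r$ and $t$ is a signed sum of at most $r$ coordinates. As $\phi$ is not a polynomial, there is $b$ with $\phi^{(j)}(b)\ne0$. Then
$$t^j=\frac1{\rho^j\phi^{(j)}(b)}\sum_{l=0}^j(-1)^{j-l}\binom jl\phi(b+l\rho t)+O(\rho|t|^{j+1}).$$
The MLP uses these hidden units. The finite differences and the normalizations together contribute an error of at most $\rho\,d^{O(rM)}$ to the rescaled state. Take $\rho=d^{-CrM}$ with $C$ large. The weights are then $d^{O(r^2M)}$. ∎

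In both constructions below, the output is one coordinate of $N(Z_0)/\rho$. It is always polynomially bounded, so events of probability $d^{-\omega(1)}$ contribute $o(1)$ to the loss.

**Proof of Theorem 2.** Let $q(\lambda)=\sum_{j<r}\binom{2j}j4^{-j}(1-\lambda)^j$, a truncated series for $\lambda^{-1/2}$. Its coefficients are nonnegative, so $\sum_{j<r}(1-\lambda)^j\le q(\lambda)^2\le1/\lambda$ on $(0,1]$. Hence
$$0\le1-\lambda q(\lambda)^2\le(1-\lambda)^r .\tag{11}$$
Each token stores vectors $a,t,\bar t\in\mathbb R^d$, matrices $T,\bar T\in\mathbb R^{d\times d}$, its label $y$, and an output $o$. Initially $a_i=x_i/(q(0)\sqrt{\beta d})$, and $t,\bar t,T,\bar T,o$ are zero. Attention adds $\sum_{j\ge1}T_j$ to $\bar T$ and $\sum_{j\ge1}t_j$ to $\bar t$. With $a'=q(\bar T)a$, the polynomial map is
$$(a,T,t,\bar T,\bar t,y,o)\mapsto\big(a',\,a'a'^\top,\,a'y,\,0,\,0,\,y,\,\langle a,\bar t\rangle\big).$$

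Consider the exact iteration. In loop $\ell+2$, attention produces $\bar T=S_\ell$, where $S_0=\Sigma/\beta$ and $S_{\ell+1}=S_\ell\,q(S_\ell)^2$. At that point $a_i=P_\ell x_i/\sqrt d$, where $P_\ell$ is a polynomial in $\Sigma$ with $P_\ell^2\Sigma=S_\ell$. The query then outputs $x_0^\top S_\ell w/\sqrt d$. By (11), $0\preceq I-S_\ell\preceq(1-\alpha/\beta)^{r^\ell}I$. This gives the stated loss.

Implement the step by Lemma 5, with degree $2r$ and $M=C'r$. Up to an error $d^{O(1)-M}$, each loop after the first maps $A=[a_1,\dots,a_n]$ to $q(AA^\top)A$. On sets bounded in operator norm, this map is Lipschitz with a constant independent of $d$. The query is multiplied by the same bounded matrices, and neither the query nor the labels feed back into $A$.

With overwhelming probability, $|y|,|x_0|\le d$. The final error is then $O_{r,L}(d^{O(1)-M})$, where the constant in the exponent is absolute. This is $o(1)$ for large $C'$. The output is $\prec1$, so the network is unsaturated. ∎

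**Proof of Corollary 1.** For the upper bound, use Theorem 2 with $r=\lfloor(B/C)^{1/3}\rfloor$ and $r^{L-2}\ge\kappa\log(1/\epsilon)$.

For the lower bound, let $\vartheta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, and let $k$ be the largest integer with $\vartheta^{2k}\ge\epsilon$. We show that $K>k$, and may assume $k\ge1$.

Let $\lambda_0,\dots,\lambda_k$ be the extremal points of the degree-$k$ Chebyshev polynomial on $[1,\kappa]$, with Lagrange basis $\ell_0,\dots,\ell_k$. The signs of $\ell_j(0)$ alternate. Interpolating the Chebyshev polynomial therefore gives
$$H:=\sum_j|\ell_j(0)|=\tfrac12(\vartheta^k+\vartheta^{-k})<\vartheta^{-k}.$$
Let $\mu$ give mass $|\ell_j(0)|/H$ to $\lambda_j$. If $\deg Q\le k$ and $Q(0)=1$, then $1\le H\int|Q|\,d\mu$. Hence $R_k(\mu)\ge H^{-2}>\epsilon$.

Take $n=d$. Let $X^\circ$ have Haar singular vectors, and let the spectrum of $X^\circ X^{\circ\top}/d$ approximate $\mu$ within a compact subinterval of $(1,\kappa)$. With overwhelming probability $\|G\|\le3\sqrt d$. For small $\tau$, Weyl's inequality and the continuity of $R_k$ show that $X^\circ+\tau G$ gives a $(1,\kappa)$-diverse task with $\liminf\mathbb ER_k(\Sigma)>\epsilon$.

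By Theorem 1, loss $\epsilon$ on this task requires $K>k$. Since $\log(1/\vartheta)\le2/(\sqrt\kappa-1)$, we obtain
$$(10B+1)^{7L+3}\ge k+1\ge\tfrac14(\sqrt\kappa-1)\log(1/\epsilon).$$
Taking logarithms finishes the proof. ∎

**Proof of Theorem 4.** By Lemma 3, the predictor $\hat g_k(\omega^k_{0|\emptyset})$ has limiting loss $\mathcal R_k$. We claim that it, and every message, can be approximated arbitrarily well in each $L^p$, for large $d$, by replacing the posterior means with fixed polynomials.

We use induction along the recursion. The linear steps are handled by (7). For a posterior mean $\psi$ and even $p$, choose a polynomial $Q$ close to $\psi$ in $L^p$ of the scalar law in Section 4. This is possible because that law has sub-Gaussian tails. Lemma 3, applied to $(Q-\psi)^p$, and symmetry among the indices transfer the bound to the actual messages. By Hölder's inequality, it then suffices to approximate the argument of $Q$ in a higher moment norm. This proves the claim.

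We obtain a polynomial in the prompt, of bounded degree and with coefficients polynomial in $d$, whose limiting loss is at most $\mathcal R_k+\epsilon$. Give token $i$ the position vector $e_i$. In the first layer, each token forms $e_i\otimes(x_i,y_i)$. In the second, attention sums these into fresh coordinates, so that the query holds the whole prompt, and the MLP evaluates the polynomial. Lemma 5 with large $M$ implements both layers with error $o(1)$. The polynomial has bounded moments by (7), so the network is unsaturated.

The last statement of the theorem follows from Theorem 3. ∎
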